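# Fractional-Logarithm Regret of the Double Estimator with Count-Based Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The double estimator approximates the largest expected value in a set of random variables, and van Hasselt asked how it performs when it is used to value clusters of arms in a bandit problem. We answer this for rewards in [0,1] and policies that descend a tree of clusters, without knowing the horizon, by maximizing an estimate plus a monotone bonus based on time and visit counts. With two levels, the best asymptotic regret of the double estimator is the *functional square root of the logarithm*. This rate exceeds every power of ln T and is smaller than every power of T. With d levels it is the d-th functional root. We also determine how far this can be improved, on the scale of fractional iterates of the logarithm, by any cluster estimator that stays within the range of the observed rewards. If the bonus uses only visit counts, no such estimator does better. If the bonus may also use the time, a modified double estimator approaches the functional square root at every depth, and no such estimator passes it.

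## 1 Introduction

The double estimator was introduced by van Hasselt [1] as the basis of Double Q-learning. It selects the apparently best variable with one half of the samples and evaluates it with the other half. Section 5 of [1] proposes a second application. Pandey et al. [2] group the arms of a bandit into clusters, and choose first a cluster and then an arm. They value a cluster by, among other things, its mean or its maximum. These are biased in opposite directions, which makes the double estimator a natural candidate.

We study this proposal for clusters nested to any depth d. In round t the policy walks down the tree of clusters, moving at each node to the child c that maximizes

$$V_c+b_c(t,N,n_c).\tag{1}$$

Here $V_c$ is the estimated value of the child, $N$ and $n_c$ count the visits to the parent and the child, and $b_c$ is an exploration bonus. The tree search algorithm UCT [3] has this form, with the mean as estimator and a bonus proportional to $\sqrt{\ln N/n_c}$.

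With one level, this bonus gives logarithmic regret [4]. Deeper trees are harder. Coquelin and Munos [5], and later Orseau and Munos [6], constructed trees on which UCT needs a tower of exponentials in d rounds to find the best arm. The regret of anytime bandit policies is known to concentrate slowly [7, 8]. Shah et al. [9] noted that this leaves a gap in the logarithmic analysis of [3]. They proved a guarantee for polynomial bonuses that corresponds to regret of order $\sqrt T$. Logarithmic bounds have been given for two-level Thompson sampling under a separation assumption on the clusters [10]. We know of no earlier result, for any estimator, that identifies the best regret attainable by (1) when d ≥ 2.

**Contributions** The answer involves the fractional iterates $\ln^{[\theta]}$ of the logarithm. For large arguments these satisfy $\ln^{[\theta]}\circ\ln^{[\phi]}=\ln^{[\theta+\phi]}$ and $\ln^{[1]}=\ln$, so a larger θ means slower growth. Fix d ≥ 2 and consider the estimators and bonuses defined in Section 2. The table shows for which θ > 0 every tree of depth at most d has a policy with regret $O(\ln^{[\theta]}T)$ on each instance.

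| | Bonus uses counts only | Bonus may also use t |
|---|---|---|
| Double estimator | exactly θ ≤ 1/d | exactly θ ≤ 1/d |
| Best estimator | exactly θ ≤ 1/d | every θ < 1/2, and no θ > 1/2 |

In the two-level setting of [1], the double estimator is therefore optimal on this scale, and polylogarithmic regret is impossible for every estimator in the class. With three or more levels it can be strictly improved, but only by changing the estimator and also giving the bonus access to the time.

Section 2 defines the policies and rates. Section 3 gives a necessary and sufficient condition for a rate to be achievable with the double estimator. Section 4 treats other estimators. Section 5 discusses the scope of the results and Section 6 concludes.

## 2 Policies for Clusters of Arms

Consider a finite rooted tree whose M leaves are the arms and whose internal nodes are the clusters. The root has depth 0, each leaf has depth at most d, and each node has at most K children, where K ≥ 2. An *instance* gives each arm i a distribution on [0,1] with mean $\mu_i$. Successive pulls of an arm return the terms of an iid sequence, and different arms are independent.

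For a node v, let $\mu_v$ be the largest mean of an arm below v. If $I_t$ is the arm pulled in round t, the regret is

$$R(T)=E\Big\{\sum_{t=1}^T(\mu_{\rm root}-\mu_{I_t})\Big\}.$$

### 2.1 Estimators and Bonuses

The estimate of an arm is always its sample mean. An *estimator* assigns to each visited cluster v a number $V_v$. This number must be a function of the reward sequences observed below v, and must lie between the smallest and the largest of those rewards. Examples are the mean of all these rewards and the single estimator, which is the largest sample mean.

For the *double estimator*, let $\mu_i^A$ and $\mu_i^B$ be the averages of the odd-numbered and the even-numbered rewards of arm i. If there is only one reward, both equal that reward. Then

$$V_v=\mu^B_{a^*},\qquad a^*=\arg\max_i\mu_i^A,$$

where i ranges over the arms below v that have been pulled. All ties in this paper are broken in a fixed order.

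A *bonus* is a family of functions $b_c(t,N,n)\in[0,\infty)$ of positive integers, one for each node c other than the root, with two properties:

1. $b_c$ is nondecreasing in t and N, and nonincreasing in n.
2. $b_c(2n,2n,n)\to0$ as $n\to\infty$.

The second property says that the bonus vanishes for a node that receives half of all rounds. A bonus is *local* if it does not depend on t. The estimator and the bonus may depend on the tree, but not on the instance or the horizon. Together they define the policy in Algorithm 1.

**Algorithm 1** Tree policy

```
1: set n_v = 0 for every node v
2: for t = 1, 2, ... do
3:     v ← root
4:     while v is not an arm do
5:         N ← n_v + 1
6:         if v has an unvisited child, move to the first such child
7:         else move to the child c that maximizes V_c + b_c(t, N, n_c)
8:     pull v, then update the counts and estimates on the path
```

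### 2.2 Fractional Logarithms

A *rate* is an unbounded nondecreasing function $F:[1,\infty)\to[1,\infty)$ such that $F(x)/x$ is nonincreasing and $F(x)\le\sqrt x$ for large x. A policy *achieves* F on a tree if $R(T)=O(F(T))$ for every instance. The implied constant may depend on the instance.

We write $F^{\circ k}$ for the k-fold composition. A rate satisfies $F(Cx)\le CF(x)$ for C ≥ 1. By induction,

$$1\le H\le CF\quad\Longrightarrow\quad H^{\circ k}\le C^kF^{\circ k}.\tag{2}$$

Fractional iterates are classically constructed from an Abel function [11]. Let $\alpha(x)=x$ on [0,1] and $\alpha(x)=1+\alpha(\ln x)$ for x > 1. For θ > 0, define

$$\ln^{[\theta]}x=\alpha^{-1}\big(\max\{1,\alpha(x)-\theta\}\big).$$

The composition rules in the introduction follow for large x.

The function $x\alpha'(x)=\alpha'(\ln x)$ is nonincreasing on $[1,\infty)$ and tends to zero. Where $y=\ln^{[\theta]}x$ exceeds 1, we therefore have $xy'/y=x\alpha'(x)/(y\alpha'(y))\le1$, so $y/x$ is nonincreasing. We also have $\alpha(x)-\alpha(\epsilon x)\to0$ for each fixed ε > 0, so $\ln^{[\theta]}x=o(x)$. Composing gives

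$$\ln^{[\phi]}x=o(\ln^{[\theta]}x)\qquad\text{for }\phi>\theta.\tag{3}$$

The logarithm of $\ln^{[\theta]}$ is $\ln^{[1+\theta]}$. Hence (3) shows that $\ln^{[\theta]}x=x^{o(1)}$, so this function is a rate. It also shows that for θ < 1 this rate eventually exceeds every power of ln x.

### 2.3 Regret Limits the Bonus

All our lower bounds use the following lemma.

**Lemma 1.** *Suppose a policy achieves F on a tree in which every node except the root has a sibling. For each δ ∈ (0,1) there is a C ≥ 1 such that $G(t)=\lceil CF(t)\rceil$ satisfies*

$$b_c(t,t,n)<\delta\qquad\text{for all }c,\ t\text{ and }n\ge G(t).\tag{4}$$

*Proof.* Fix c and a sibling p. Let every arm below p always pay δ/2, and let every other arm pay 0. The run is deterministic, and for some $C_1$ at most $C_1F(s)$ of the first s rounds avoid p, for all s.

Take t so large that $C_1F(3t)\le t-1$. Some round $s\in(2t,3t]$ then passes through p. In that round $n_p\ge s/2$, the parent has $t\le N\le s$, and $1\le n_c\le3C_1F(t)$. Since p is preferred to c,

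$$b_c(t,t,n_c)\le b_c(s,N,n_c)\le\delta/2+b_p(2n_p,2n_p,n_p).$$

The right side is below δ for large t. Monotonicity in n gives (4) for those t. Monotonicity in t covers the remaining t once C is enlarged. □

Say that a child c is *behind* if it is unvisited, or has an unvisited sibling, or has a sibling whose estimate is at least $V_c+\delta$. A child that is chosen while behind is either unvisited or has a bonus of at least δ. So (4) implies

$$\text{if }c\text{ is chosen in round }t\text{ while behind, then }n_c<G(t).\tag{5}$$

For a local bonus, (5) holds with $G(N)$ in place of $G(t)$.

## 3 The Double Estimator

We show that the double estimator can achieve a rate F on all trees of depth at most d if and only if

$$\liminf_{T\to\infty}\frac{F^{\circ d}(T)}{\ln T}>0.\tag{6}$$

### 3.1 A Sufficient Amount of Exploration

Assume (6), and choose η ∈ (0,1] with $F^{\circ d}(t)\ge\eta\ln t$ for large t. In this subsection we use the double estimator with the local bonus

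$$b_c(t,N,n)=\sqrt{\kappa F(N)/n},\qquad\kappa=1176\,KD_0^2/\eta,\qquad D_k=(18K)^{(d-k)/2}.\tag{7}$$

Choose $n_0$ so that $n\ge8KF(n)$ for all $n\ge n_0$.

Suppose a cluster v has had $n\ge n_0$ visits, and let p be its most visited child. The *reference moment* is the start of the last of these visits in which p was chosen. Primes denote values at that moment.

**Lemma 2.** *We have $F(N')\ge F(n)/K$ and $n'_p\ge n/(2K)$. Every child c of v satisfies*

$$\frac1{\sqrt{n'_c}}\le\frac{V'_p-V'_c}{\sqrt{\kappa F(N')}}+\sqrt{\frac{2K}n}\qquad\text{and}\qquad n'_c\ge F(n).\tag{8}$$

*Proof.* The first two claims follow from $N'\ge n'_p+1\ge n/K\ge2$. Since p had been visited before and was chosen, all children had been visited and p maximized (1). Dividing the comparison between p and c by $\sqrt{\kappa F(N')}$ gives the first inequality in (8). Because $V'_p-V'_c\le1$, $\kappa\ge4K$ and $n\ge8KF(n)$, each term on its right is at most $1/(2\sqrt{F(n)})$. □

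Fix t, and put $\tau_k=F^{\circ k}(t)$ and $L=6\ln t$. We take t large enough that

$$\tau_0\ge\dots\ge\tau_d\ge\max\{n_0,\eta\ln t\}.$$

The choice of κ gives

$$\sqrt{KL/(\kappa\tau_d)}\le1/(14D_0).\tag{9}$$

Let $\mathcal E_t$ be the event that, for every arm i and every n ≤ t, the sample mean and both half averages of its first n rewards are within $\sqrt{L/n}$ of $\mu_i$. Each of these averages uses at least n/3 rewards. Hoeffding's inequality and a union bound give $P(\mathcal E_t^c)\le6Mt^{-3}$.

**Lemma 3.** *On $\mathcal E_t$, the following holds at every moment up to the end of round t. If a node v of depth k has $n_v\ge\tau_k$, then every arm i below v has been pulled and*

$$\sqrt{L/n_i}\le\tfrac12(\mu_v-\mu_i)+D_k\sqrt{L/n_v},\tag{10}$$

$$|V_v-\mu_v|\le7D_k\sqrt{L/n_v}.\tag{11}$$

*Proof.* Both claims are immediate if v is an arm. We proceed upwards through the tree.

Let v be a cluster with $n=n_v\ge\tau_k$. By Lemma 2, at the reference moment every child has at least $\tau_{k+1}$ visits, so the induction hypothesis applies to the children at that moment. Fix a child c and write

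$$D=D_{k+1},\qquad u=\sqrt{L/n'_c},\qquad w=\sqrt{2KL/n},\qquad\epsilon=\sqrt{L/(\kappa F(N'))}.$$

By Lemma 2 and (9), $7D\epsilon\le1/2$. Multiplying (8) by $\sqrt L$ and applying (11) to p and c gives

$$u\le\epsilon\big(\mu_v-\mu_c+7D(u+w)\big)+w.$$

Hence $u\le2\epsilon(\mu_v-\mu_c)+3w$. Counts never decrease, so an arm i below c satisfies

$$\sqrt{L/n_i}\le\tfrac12(\mu_c-\mu_i)+Du\le\tfrac12(\mu_v-\mu_i)+3Dw.$$

This is (10).

To obtain (11), put $r=D_k\sqrt{L/n}$. By (10), a best arm below v has $\mu^A\ge\mu_v-r$. Let i be the arm selected by the double estimator, and put $e=\sqrt{L/n_i}$. The selection gives $\mu_v-\mu_i\le e+r$, while (10) gives $e\le\frac12(\mu_v-\mu_i)+r$. Thus $\mu_v-\mu_i\le4r$ and $e\le3r$. It follows that $|\mu_i^B-\mu_v|\le7r$. □

For a node c with parent v, let $\Delta_c=\mu_v-\mu_c$.

**Theorem 1.** *Let F be a rate that satisfies (6). On a tree of depth at most d, the double estimator with bonus (7) has*

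$$R(T)\le\tfrac94\,\kappa F(T)\sum_{c:\,\Delta_c>0}\frac1{\Delta_c}+C$$

*on every instance, where C depends only on F, η and the tree.*

*Proof.* Let t be large. After t rounds, Lemma 2 shows that every node of depth k has at least $\tau_k$ visits. On $\mathcal E_t$, (9) and (11) then show that in round t+1 the error of every child's estimate is at most half its bonus.

The best child of v therefore has index (1) at least $\mu_v$. If t+1 ≤ T, a child c has index at most $\mu_c+\frac32\sqrt{\kappa F(T)/n_c}$. So a child with $\Delta_c>0$ is chosen in at most $9\kappa F(T)/(4\Delta_c^2)$ such rounds.

The regret of a round is the sum of $\Delta_c$ along its path, which gives the first term. The initial rounds and the summable probabilities $P(\mathcal E_t^c)$ contribute C. □

### 3.2 The Comb

The *comb* of depth d has a spine $v_0,\dots,v_d$, where $v_0$ is the root and $z=v_d$ is an arm. For k < d, the children of $v_k$ are $v_{k+1}$ and an arm $o_k$. Define

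$$x_k=\frac1{5(d-k-\frac12)},\qquad y_k=\frac1{5(d-k)},\qquad\delta=\frac1{20d^2}.$$

Then $y_0<x_0<y_1<\dots<y_{d-1}<x_{d-1}=2/5$, and consecutive terms differ by at least δ.

Let $o_k$ always pay $x_k$, and let z be uniform on $\{0,\frac15,\frac12,1\}$. Its mean is 17/40, so z is the best arm by a margin of 1/40.

We will arrange that z is selected by its A-samples while its B-average falls past $x_{d-2},\dots,x_0$ in turn. Each crossing makes one more cluster look bad. By then that cluster has had so many visits that its bonus takes a long time to recover, and these waiting times compose.

**Lemma 4.** *Let G be a nondecreasing function with positive integer values that satisfies (4) for this δ. Put $H=dG$ and $m=H^{\circ d}(T)$. On the instance above, the double estimator has*

$$R(T)\ge\tfrac1{40}(T-2dm)\,4^{-2dm}.$$

*Proof.* Consider the following event for the first 2dm rewards of z. All A-rewards equal 1/2, the first m B-rewards equal 1/5, and the other B-rewards equal 0. Its probability is $4^{-2dm}$. It suffices to show that on this event z is pulled at most 2dm times in T rounds.

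Suppose otherwise. For 0 ≤ k < d, let $T_k$ be the round of pull number $2(d-k)m+1$ of z. Then $T_{d-1}<\dots<T_0\le T$.

From the first pull of z until the start of round $T_0$, we have $\mu_z^A=1/2>2/5$. During this period every cluster has the estimate $\mu_z^B$. This estimate is at least $y_k$ in rounds up to $T_k$, and it equals $y_k$ in round $T_k$.

Let 1 ≤ k < d and j < k. In every round up to $T_k$, the arm $o_j$ is behind. Indeed, if z has been pulled, the sibling $v_{j+1}$ has estimate at least $y_k\ge x_j+\delta$. If z has not been pulled, that sibling is unvisited or has estimate at least $x_{j+1}$. By (5), $o_j$ is pulled at most $G(T_k)$ times in the first $T_k$ rounds.

In round $T_{k-1}$, the cluster $v_k$ is chosen although its estimate is $y_{k-1}\le x_{k-1}-\delta$. By (5), it has had fewer than $G(T_{k-1})$ visits. Each of the first $T_k$ rounds either visits $v_k$ or pulls one of $o_0,\dots,o_{k-1}$. Therefore

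$$T_k\le G(T_{k-1})+kG(T_k)\le H(T_{k-1}).$$

Finally, in round $T_{d-1}$ the arm z is chosen although its sample mean is $7/20\le x_{d-1}-\delta$. By (5),

$$2m<G(T_{d-1})\le H^{\circ d}(T_0)\le m,$$

which is a contradiction. □

**Theorem 2.** *If the double estimator with any bonus achieves a rate F on the comb of depth d, then F satisfies (6).*

*Proof.* Take G from Lemma 1. By (2), the number m in Lemma 4 is $O(F^{\circ d}(T))$. If (6) fails, then $m=o(\ln T)$ along a sequence of horizons. Along that sequence $R(T)\ge T^{1-o(1)}$, which contradicts $R(T)=O(\sqrt T)$. □

Lemma 4 also quantifies the failure of the usual bonus. If $b_c\le C\sqrt{\ln t/n}$, we can take $G=O(\ln^{[1]})$. For d ≥ 2 and large T, this gives

$$R(T)\ge T/(\ln^{[d-1]}T)^{C'}$$

for a constant C′. Whatever the exploration constant, the regret is at least $T/(\ln T)^{C'}$ with three arms and at least $T/(\ln\ln T)^{C'}$ with four.

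## 4 Other Estimators

We now allow every estimator defined in Section 2.1.

### 4.1 Local Bonuses

With a local bonus, changing the estimator does not help. The example is a stochastic variant of the chain in [5].

**Theorem 3.** *If any estimator with a local bonus achieves a rate F on the comb of depth d, then F satisfies (6).*

*Proof.* Let $o_k$ always pay $(d-k)/(2d)$, and let z be Bernoulli(3/4). Take G from Lemma 1 with $\delta=1/(2d)$, and put $m=G^{\circ d}(T)$. With probability $4^{-m}$, the first m rewards of z are zero.

On this event, suppose that pull m+1 of z occurs by round T. In that round every $v_{k+1}$ is behind. Writing $N_k=n_{v_k}+1$, the local form of (5) gives $N_{k+1}\le G(N_k)$. Hence $m+1=N_d\le G^{\circ d}(T)=m$, which is impossible.

It follows that $R(T)\ge\frac14(T-m)4^{-m}$. We conclude as in Theorem 2. □

### 4.2 Bonuses That Use the Time

A bonus that depends on t can explore a rarely visited cluster thoroughly. It still fails on a cluster that was visited often, but long ago.

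**Theorem 4.** *If any estimator with any bonus achieves a rate F on the comb of depth 2, then*

$$\limsup_{T\to\infty}\frac{F(F(T))}{\ln T}>0.$$

*Proof.* Take G from Lemma 1 with δ = 1/4. Throughout the proof, $o_1$ always pays 1/2.

For j ≥ 1, consider the deterministic run in which z always pays 0, while $o_0$ pays 0 on its first j pulls and 1 afterwards. Let $s_j$ be the round of pull 4j of $o_0$. This run has three properties.

First, $s_j$ is finite. Otherwise the run would have positive probability in the instance where z always pays 0 and $o_0$ is Bernoulli(4/5). The regret on that instance would then be linear.

Second, $j=O(F(s_j))$. Up to pull j of $o_0$, the run agrees with the instance where both z and $o_0$ always pay 0. In that instance each of these pulls costs 1/2.

Third, z is always behind, so by (5) it is pulled at most $G(s_j)$ times in the first $s_j$ rounds.

Now let $o_0$ be Bernoulli(4/5) and z be Bernoulli(9/10). Consider the event that

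- the first $G(s_j)$ rewards of z are zero;
- the first 4j rewards of $o_0$ are as in the deterministic run;
- every initial segment of the remaining rewards of $o_0$ has average at least 3/4.

The last condition has a positive probability that does not depend on j, because it asks a random walk with positive drift to stay nonnegative. The whole event therefore has probability at least $e^{-CF(s_j)}$ for a constant C.

On this event the first $s_j$ rounds follow the deterministic run. Afterwards $o_0$ always has estimate at least 3/4, and $v_1$ has estimate at most 1/2 until its next visit. For large j, the count of $v_1$ is $s_j-4j\ge s_j/2$.

Let $T_j$ be the largest integer with $G(T_j)\le s_j/2$. For large j we have $T_j\ge2s_j$. By (5), $v_1$ is not visited in rounds $(s_j,T_j]$. Hence

$$R(T_j)\ge\tfrac1{20}T_j\,e^{-CF(s_j)}.$$

Since $R(T_j)=O(\sqrt{T_j})$, this gives $\ln T_j=O(F(s_j))$. Finally, $s_j<2G(T_j+1)=O(F(T_j))$, so $F(s_j)=O(F(F(T_j)))$. □

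### 4.3 The Frozen Double Estimator

We now show that two compositions suffice at every depth. The estimator will change only when all arms in its cluster have collected many new samples. The bonus will force exploration at sparse times, an idea that goes back to Robbins [12], and it will do so at the deepest level first.

Let F be a rate with $F(F(T))/\ln T\to\infty$, and put Λ = 3K. Choose an integer $t_0\ge d\Lambda^{d+1}$ such that $F(x)\le\sqrt x$ for $x\ge t_0$. Let $t_{j+1}$ be the least integer with $F(t_{j+1})\ge t_j$. Then $t_{j+1}\ge t_j^2$ and $F(t_{j+1})<2t_j$. Hence $F(F(t_{j+1}))<4t_{j-1}$, and

$$t_{j-1}/\ln t_{j+1}\to\infty.\tag{12}$$

For a cluster v, let r be the largest of the numbers $t_j$ such that every arm below v has at least r pulls. The *frozen double estimator* applies the double estimator to the first r rewards of each of these arms. If there is no such r, it uses all their rewards.

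For j ≥ 1 and 0 ≤ k ≤ d, define

$$Q_{k,j}=\Lambda^{d+1-k}t_{j-1},\qquad a_{k,j}=t_j+(d-k)Q_{0,j}.$$

Our choices give $dQ_{0,j}\le t_j$, so

$$t_j=a_{d,j}<\dots<a_{0,j}\le2t_j\le t_{j+1}.$$

Each node of depth k ≥ 1 has a *quota*. The quota starts at $Q_{k,1}$, and for each j ≥ 2 it rises to $Q_{k,j}$ just after round $a_{k,j}$. The bonus of a node is 2 when its count is below its quota, and 0 otherwise. Quotas in round t are at most $\Lambda^d\max\{t_0,F(t)\}$, so this bonus has both required properties.

Call a choice *forced* if the chosen child is below its quota. Whenever some child is below its quota, the choice is forced. Since $Q_{k,j}/2\ge KQ_{k+1,j}$, we obtain the following.

(∗) If a cluster of depth k is visited at least $Q_{k,j}/2$ times while its children have quota $Q_{k+1,j}$, then all its children reach that quota.

**Lemma 5.** *For every j ≥ 1 and all reward sequences, each arm has at least $t_{j-1}$ pulls after round $a_{0,j}$.*

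*Proof.* For j = 1 the quotas are constant through round $a_{0,1}\ge Q_{0,1}$, and we apply (∗) from the root downwards.

Let j ≥ 2. Abbreviate $Q_k=Q_{k,j}$ and $a_k=a_{k,j}$, and put $a'=a_{0,j-1}\le2t_{j-1}$. Suppose some arm has fewer than $t_{j-1}$ pulls after round $a_0$. Let $w_0,\dots,w_h$ be the path from the root to this arm. By the induction hypothesis, every cluster on this path uses $r=t_{j-2}$ throughout rounds $(a',a_0]$. Its estimate is therefore constant during those rounds.

We claim that, for each k < h, the cluster $w_k$ is visited at least $Q_k/2$ times in rounds $(a_{k+1},a_0]$. For k = h−1, this and (∗) give the arm at least $Q_h\ge t_{j-1}$ pulls, which is the desired contradiction.

The claim holds for k = 0, because $a_0-a_1=Q_0$. Assume it holds for k, with k+1 < h. By (∗), $w_{k+1}$ has count at least $Q_{k+1}$ after round $a_0$. If its count after round $a_{k+2}$ is at most $Q_{k+1}/2$, the claim for k+1 follows.

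Otherwise, more than $Q_{k+1}/2\ge3t_{j-1}$ of the first $a_{k+2}$ rounds visit $w_{k+1}$. At most $2t_{j-1}$ of them occur by round a′. At most $dQ_{0,j-1}\le t_{j-1}$ of them contain a forced choice of one of $w_1,\dots,w_{k+1}$, because those quotas have not yet risen to their j-th values. So some round in $(a',a_{k+2}]$ reaches $w_{k+1}$ without a forced choice.

In that round, all children of $w_0,\dots,w_k$ have bonus zero, and their quotas do not change through round $a_{k+1}$. The estimates of $w_1,\dots,w_{k+1}$ are constant, and those of their siblings cannot change without a visit. The same choices are therefore repeated in every round through $a_{k+1}$. This gives $w_{k+1}$ all $Q_0$ rounds of $(a_{k+2},a_{k+1}]$, and proves the claim for k+1. □

**Theorem 5.** *Let F be a rate with $F(F(T))/\ln T\to\infty$. On every finite tree, the frozen double estimator with the quota bonus achieves F.*

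*Proof.* If all means are equal, there is no regret. Otherwise, let Δ be the smallest positive difference between two means.

Let $\mathcal A_j$ be the event that, for every arm and every $n\ge t_{j-1}$, the sample mean and both half averages of its first n rewards are within Δ/3 of its mean. By Hoeffding's inequality, $P(\mathcal A_j^c)$ decreases exponentially in $t_{j-1}$. By (12), $t_{j+1}P(\mathcal A_j^c)\to0$.

On $\mathcal A_j$, Lemma 5 implies that in rounds $(a_{0,j},t_{j+1}]$ the estimator of each cluster selects one of its best arms. Thus $|V_v-\mu_v|\le\Delta/3$ for every node, and each of these rounds that has no forced choice pulls an optimal arm.

Only $O(t_{j-1})$ rounds up to $t_{j+1}$ contain a forced choice, and $a_{0,j}-t_j=O(t_{j-1})$. The expected regret in $(t_j,t_{j+1}]$ is therefore $O(t_{j-1})$. For T in this interval,

$$R(T)\le t_1+O(t_0+\dots+t_{j-1})=O(t_{j-1})=O(F(T)).\qquad\square$$

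Applying Theorems 1–5 to $F=\ln^{[\theta]}$ and using (3) gives the table in the introduction.

## 5 Discussion

The lower bounds measure the cost of summarizing a cluster by one estimate and one count. The underlying bandit problems are easy, since UCB applied directly to the arms has logarithmic regret [4]. Our lower bounds do not cover policies that know the horizon, randomized rules such as Thompson sampling, or bonuses that inspect the individual arms inside a cluster.

The repeated composition of an exploration function already appears in the chains of [5, 6], where it determines the length of an initial transient. Our bounds concern the growth of the expected regret on a fixed instance, and they hold for all monotone bonuses of Section 2.1. As in [7, 8], the loss comes from rare runs of bad luck. Avoiding it requires about ln T samples at the bottom of the tree, which leads to the equation $F^{\circ d}=\ln$. Similar compositions produce half-exponential functions in circuit complexity [13].

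The comb of Section 3.2 exploits a specific feature of the double estimator. Its constant rewards increase along the spine. Once $o_{d-1}$ has been pulled, the single estimator values every cluster at 2/5 or more, whatever z pays. The double estimator can instead report a much lower value, based on a few samples of z. This is why access to the time does not help it.

All rates are asymptotic in T. The constants in Theorem 1 grow exponentially with the depth, and the times $t_j$ in Section 4.3 are far too sparse for practical use.

## 6 Conclusion

For the tree policies of Section 2, the double estimator can achieve a rate F at depth d exactly when $F^{\circ d}$ grows at least logarithmically. With local bonuses, no estimator improves on this condition. With bonuses that use the time, freezing the estimates reduces the number of compositions to two, and no estimator achieves a rate with $F\circ F=o(\ln)$.

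**Future work** For d ≥ 3, we have not decided whether the endpoint $\ln^{[1/2]}$ itself is achievable. We also do not know the best rate of the unmodified mean and single estimators at these depths when the bonus uses the time.

## References

[1] H. van Hasselt. Double Q-learning. In *Advances in Neural Information Processing Systems 23*, 2010.

[2] S. Pandey, D. Chakrabarti, and D. Agarwal. Multi-armed bandit problems with dependent arms. In *International Conference on Machine Learning*, 2007.

[3] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *European Conference on Machine Learning*, 2006.

[4] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[5] P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. In *Uncertainty in Artificial Intelligence*, 2007.

[6] L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.

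[7] J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410:1876–1902, 2009.

[8] A. Salomon and J.-Y. Audibert. Deviations of stochastic bandit regret. In *Algorithmic Learning Theory*, 2011.

[9] D. Shah, Q. Xie, and Z. Xu. Nonasymptotic analysis of Monte Carlo tree search. *Operations Research*, 70(6), 2022.

[10] E. Carlsson, D. Dubhashi, and F. D. Johansson. Thompson sampling for bandits with clustered arms. In *International Joint Conference on Artificial Intelligence*, 2021. arXiv:2109.01656.

[11] G. Szekeres. Fractional iteration of exponentially growing functions. *Journal of the Australian Mathematical Society*, 2:301–320, 1962.

[12] H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58:527–535, 1952.

[13] P. B. Miltersen, N. V. Vinodchandran, and O. Watanabe. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. In *Computing and Combinatorics*, 1999.
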